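# Drift-proportional noise makes nonlinear networks explode

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordinary differential equation can be made stochastic by adding to each coordinate an independent white noise proportional to its own drift. This recipe has been used to generate test data for drift estimators, on the premise that the data sample a stationary measure. We study the recipe for polynomial networks with linear damping and constant forcing. For arbitrary couplings and generic damping and forcing, solutions explode with positive probability if and only if the dependency graph has a nonlinear feedback loop. The noise level plays no role in this dichotomy. The Lorenz 63 and Lorenz 96 systems can explode at every noise level, and all their stationary measures are carried by equilibria. For the classical Lorenz 63 parameters, every sufficiently weak noise causes explosion almost surely. The proofs rest on a Hardy inequality obtained from logarithmic derivatives of polynomials.

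## 1 Introduction

Methods for learning a stochastic differential equation (SDE) from data are usually tested on noisy versions of familiar deterministic systems. Given a vector field $V$ on $\mathbb R^d$, one way to add noise is to give each component of $V$ the same relative error. This leads to the Itô equation
$$dX_i=V_i(X)\,(dt+\sigma\,dW_i),\qquad 1\le i\le d, \tag{1}$$
where $\sigma>0$ and the $W_i$ are independent Brownian motions. The construction does not depend on the units of the coordinates. It is a white-noise analog of the randomly multiplied tendencies used in ensemble weather prediction [1].

Das [2] estimates a drift as a conditional expectation of increments, assuming that the data equidistribute with respect to a stationary measure. The method is tested on (1), with $\sigma\in\{0.1,0.2,0.5\}$ and with $V$ the Hopf, Lorenz 63 and Lorenz 96 fields. All three fields have a compact global attractor. We ask whether the noise leaves anything of it: *does (1) have global solutions, and a stationary measure that is not carried by the equilibria of $V$?*

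Both Lorenz fields have the following structure.

**Assumption 1.** Each component of $V$ is a nonzero polynomial of the form
$$V_i(x)=B_i(x)-\gamma_ix_i+F_i, \tag{2}$$
where $\gamma_i,F_i\in\mathbb R$ and the *coupling* $B_i$ does not depend on $x_i$.

Some initial states must be set aside. A *trap* is a set $\{x: x_i=c_i \text{ for } i\in I\}$, with $I\ne\emptyset$, on which $V_i$ vanishes identically for every $i\in I$. Traps are invariant under (1), and the zero-dimensional ones are the equilibria. Let $\mathcal T$ be the union of all traps and put $\mathcal O=\mathbb R^d\setminus\mathcal T$. The set $\mathcal O$ contains every point where $V_1\cdots V_d\neq0$, so it has full measure. Let $\tau$ be the explosion time of (1).

Our answer has three parts.

1. An algebraic condition on $V$ implies $\mathbb P_x(\tau\le t)>0$ for all $x\in\mathcal O$, $t>0$ and $\sigma>0$ (Theorem 1).
2. For any couplings and generic $(\gamma,F)$, explosion is possible exactly when the dependency graph has a nonlinear strongly connected component (Theorem 2).
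3. Of the three test systems of [2], only the Hopf oscillator has a stationary measure that is not carried by equilibria. For Lorenz 63 with weak noise, explosion becomes almost sure at the Hopf bifurcation value of the Rayleigh parameter (Theorem 3).

The standard explosion criteria are Khasminskii's Lyapunov and radial tests [3] and the almost sure criterion of Chow and Khasminskii [4]; see [5] for a recent account. They require a suitable test function, or bounds on the coefficients that hold over entire spheres. Bounds of the latter kind cannot detect explosion for Lorenz 63, because every sphere meets the $x_3$-axis, on which solutions are global. Scheutzow [6] constructed planar fields for which additive noise creates explosion. Chemnitz, Engel and Scheutzow [7] obtain blow-up from exceptional initial states of a stochastic flow. Superlinear noise can also prevent explosion [8].

For the Lorenz models themselves, solutions are global under additive noise [9, 10] and under linear multiplicative noise [11]. With additive noise, stationary measures can even survive the removal of some of the damping [9, 10]. We know of no earlier explosion theorem for (1), and of no criterion that decides explosion from the dependency graph.

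**Outline.** Section 2 develops the tools. Section 3 states the two general theorems and proves the first. Section 4 treats the three test systems. Section 5 proves the second theorem, and Section 6 discusses consequences and open cases.

## 2 The technique

Put $Z_i=V_i\partial_i$. The generator of (1) is
$$\mathcal L=\sum_i\Big(V_i\partial_i+\frac{\sigma^2}2V_i^2\partial_i^2\Big)=\sum_i\Big(\frac{\sigma^2}2Z_i^2+\big(1-\tfrac{\sigma^2}2\partial_iV_i\big)Z_i\Big). \tag{3}$$
Write $P_tg(x)=\mathbb E_x[g(X_t);\,t<\tau]$. A *stationary measure* is a probability measure $\mu$ with $\mu P_t=\mu$ for all $t$. The *orbit* of a point is the set reached from it by concatenating flows of the fields $\pm Z_i$.

We use three classical results.

- Orbits of analytic vector fields are connected immersed analytic submanifolds. Their tangent spaces are spanned by the fields and their iterated brackets [12].
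- On an open set where the noise fields and their brackets span $\mathbb R^d$, the diffusion killed on exit has a smooth transition density [13].
- The diffusion stays uniformly close to any given controlled trajectory, over a bounded time interval, with positive probability [14].

**Lemma 1.** *Let $V$ be any polynomial field.*

*(i) The set $\mathcal O$ is open and its connected components are orbits. A solution started in $\mathcal O$ remains there until time $\tau$.*

*(ii) For $x\in\mathcal O$ and $t>0$, the measure $P_t(x,\cdot)$ is absolutely continuous and charges every nonempty open subset of the component of $x$. For bounded measurable $g$, the function $P_tg$ is continuous on $\mathcal O$.*

*(iii) Under Assumption 1, every component of $\mathcal O$ has infinite volume.*

*Proof.* (i) Take an orbit $O$ and let $I$ be the set of $i$ with $V_i\equiv0$ on $O$. For $i\in I$, the coordinate $x_i$ is constant on $O$. For $i\notin I$, analyticity gives $V_i\ne0$ on a dense subset of $O$, so $e_i$ is everywhere tangent to $O$. Thus $O$ is an open subset of a set $\{x_i=c_i,\ i\in I\}$. If $I\neq\emptyset$, that set is a trap. Traps are unions of orbits, so $\mathcal O$ is the union of the open orbits. Equivalently, it is the set where the brackets span $\mathbb R^d$.

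It follows that $\mathcal T$ is the zero set of the polynomial ideal generated by the determinants $\det(Y_1,\dots,Y_d)$, with the $Y_k$ in the Lie algebra of the $Z_i$. The identity
$$Z_i\det(Y_1,\dots,Y_d)=\sum_k\det(Y_1,\dots,[Z_i,Y_k],\dots,Y_d)+(\partial_iV_i)\det(Y_1,\dots,Y_d)$$
shows that each $Z_i$, and hence $\mathcal L$, preserves this ideal. Let $D$ be a finite vector of generators. Then $D(X_t)$ solves a homogeneous linear SDE with continuous adapted coefficients on $[0,\tau)$. It therefore never vanishes if $D(X_0)\ne0$.

(ii) Absolute continuity follows from [13]. By (3), the Stratonovich drift is a combination of the $Z_i$ and can be cancelled by a control. Hence [14] gives the claim about open sets.

For $0\le g\le1$, Fatou's lemma shows that $P_tg$ is lower semicontinuous on $\mathcal O$. Since $P_tg\le 1-P_{\epsilon}(1-P_{t-\epsilon}\,g)$, we also get
$$\limsup_{y\to x}P_tg(y)\le P_tg(x)+\mathbb P_x(\tau\le\epsilon).$$
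Letting $\epsilon\to0$ proves continuity.

(iii) The function $V_1$ is affine in $x_1$. So the trajectory of $Z_1$ through any point with $V_1\neq0$ contains a half-line parallel to $e_1$. Apply Fubini's theorem. ∎

The next quantity controls the whole analysis. For a multi-index $\alpha$, write $V^\alpha=\prod_iV_i^{\alpha_i}$. At a point where $V_1\cdots V_d\ne0$, let $\Gamma(x)$ be the smallest number $\Gamma\ge1$ such that
$$|V^\alpha(x)\,\partial^\alpha V_j(x)|\le\Gamma^{|\alpha|}\,|V_j(x)|\qquad\text{for all } j \text{ and all } \alpha. \tag{4}$$
Roughly, $1/\Gamma(x)$ is the time for which one can flow along the $Z_i$ before some speed $V_j$ changes appreciably.

Take a cycle of indices $i_1,\dots,i_\ell,i_{\ell+1}=i_1$ and multiply the first-order instances of (4) around it. The factors $V_{i_k}$ cancel, leaving
$$\Big|\prod_{k=1}^{\ell}\partial_{i_k}V_{i_{k+1}}\Big|\le\Gamma^\ell. \tag{5}$$
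Thus $\Gamma$ dominates the gain of every feedback loop.

Let $\mathcal E(\phi)=\sum_i\int V_i^2(\partial_i\phi)^2\,dx$.

**Lemma 2 (Hardy inequality).** *Under Assumption 1 there is a constant $C_0$, depending only on $d$, $\deg V$ and $\gamma$, such that every compactly supported Lipschitz function $\phi$ satisfies*
$$\int\Gamma^{1/2}\phi^2\,dx\le C_0\Big(\mathcal E(\phi)+\int\phi^2\,dx\Big). \tag{6}$$

*Proof.* We begin in one variable. Let $v$ be affine with slope $-\gamma_i$, let $c\in\mathbb R$, and put $\kappa=1+2|\gamma_i|$. We claim that
$$\int\Big|\frac{v(u)}{u-c}\Big|^{1/2}\phi^2\,du\le8\kappa\int\phi^2\,du+48\int v^2(\phi')^2\,du. \tag{7}$$
Put $m=|v(c)|$ and $\Lambda=\{u:|u-c|\le m/\kappa\}$. Outside $\Lambda$ we have $|v(u)/(u-c)|\le2\kappa$, which also settles the case $m=0$.

If $m>0$, then $m/2\le|v|\le2m$ on $\Lambda$. Hence $\int_\Lambda|v/(u-c)|^{1/2}du\le6m$, and
$$\sup_\Lambda\phi^2\le\frac2{|\Lambda|}\int_\Lambda\phi^2+|\Lambda|\int_\Lambda(\phi')^2\le\frac\kappa m\int\phi^2+\frac8m\int v^2(\phi')^2 .$$
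Multiplying these two bounds proves (7).

Now let $Q$ be a nonzero polynomial. On almost every line parallel to $e_i$ we have $|\partial_iQ/Q|\le\sum_k|x_i-c_k|^{-1}$, where the $c_k$ are the real parts of the roots of $Q$ on that line. On the same line, $V_i$ is affine with slope $-\gamma_i$. So (7) and Fubini's theorem give
$$\int\Big|\frac{V_i\,\partial_iQ}{Q}\Big|^{1/2}\phi^2\le(\deg Q)\Big(8\kappa\int\phi^2+48\,\mathcal E(\phi)\Big). \tag{8}$$

Let $\mathcal Q$ be the finite set of nonzero polynomials $\partial^\alpha V_j$, including $\alpha=0$. Each nonzero ratio $V^\alpha\partial^\alpha V_j/V_j$ is a telescoping product of $|\alpha|$ factors $V_i\partial_iQ/Q$ with $Q\in\mathcal Q$. Therefore, almost everywhere,
$$\Gamma^{1/2}\le1+\sum_i\sum_{Q\in\mathcal Q}|V_i\partial_iQ/Q|^{1/2}.$$
Summing (8) proves (6). ∎

## 3 Explosion analysis

The only further hypothesis we need is that $\Gamma$ grows.

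**Assumption 2.** There are $c,\eta>0$ such that $\Gamma(x)\ge c|x|^\eta$ wherever $\Gamma$ is defined.

**Theorem 1 (Explosion criterion).** *Suppose Assumptions 1 and 2 hold, and let $\sigma>0$.*

*(i) There is $q<\infty$ such that $x\mapsto\mathbb P_x(\tau>t)$ lies in $L^q(\mathbb R^d)$ for every $t>0$.*

*(ii) We have $\mathbb P_x(\tau\le t)>0$ for all $x\in\mathcal O$ and $t>0$. Every stationary measure is carried by $\mathcal T$.*

*(iii) There is $R<\infty$ with the following property. For $x\in\mathcal O$, almost surely on $\{\tau=\infty\}$, we have $\liminf_{t\to\infty}|X_t|\le R$ and every limit point of $X_t$ lies in $\mathcal T$. If $\mathcal T$ is compact, then $\operatorname{dist}(X_t,\mathcal T)\to0$ on this event.*

*(iv) There is $\Gamma_0$, depending only on $d,\deg V,\gamma$ and $\sigma$, such that $\inf\Gamma\ge\Gamma_0$ implies $\mathbb P_x(\tau<\infty)=1$ for all $x\in\mathcal O$.*

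The second theorem says when explosion occurs in terms of the network alone. Draw an edge $i\to j$ if $B_j$ depends on $x_i$. Call a strongly connected component $S$ of this graph *nonlinear* if some $B_j$ with $j\in S$ has total degree at least two in the variables $(x_i)_{i\in S}$. A property holds for *generic* $(\gamma,F)$ if it holds outside a proper algebraic subset of $\mathbb R^{2d}$.

**Theorem 2 (Dichotomy).** *Fix arbitrary polynomial couplings $B_1,\dots,B_d$ in (2).*

*(i) If no component is nonlinear, then $\tau=\infty$ almost surely, for all $\gamma,F,\sigma$ and all initial states.*

*(ii) If some component is nonlinear, then for generic $(\gamma,F)$ we have $\mathbb P_x(\tau\le t)>0$ for all $\sigma>0$, $t>0$ and $x\in\mathcal O$.*

*(iii) Suppose the graph is strongly connected and $B$ is not affine. Then for generic $(\gamma,F)$ there are finitely many equilibria. For every $\sigma>0$, every solution almost surely either explodes or converges to one of them, and they carry every stationary measure.*

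Theorem 2 is proved in Section 5. The proof of Theorem 1 converts (6) into an integrability bound for the lifetime. This use of a Hardy inequality is known for the expected exit time of Brownian motion from a domain [15]. A different link between Hardy weights and stochastic incompleteness appears in [16].

**The lifetime estimate.** Since $\partial_iV_i=-\gamma_i$, we can write
$$\mathcal L=\frac{\sigma^2}2\sum_i\partial_i(V_i^2\partial_i)+\sum_i(1+\sigma^2\gamma_i)V_i\partial_i .$$
Put $\omega=\sum_i\gamma_i(1+\sigma^2\gamma_i)$, and fix $q\ge2$ with $(q-1)\eta>2d$. For $\lambda\ge0$ define
$$w=\lambda+\frac1q\Big(\frac{\sigma^2}{C_0}\Gamma^{1/2}-\sigma^2-\omega\Big).$$
Let $U$ be $\mathbb R^d$ or the complement of a closed ball centered at $0$. Let $\tau_U$ be the minimum of $\tau$ and the exit time from $U$. Suppose that for some $c'>0$,
$$w\ge c'\,\Gamma^{1/2}\quad\text{a.e. on }U. \tag{9}$$
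We claim that $u(x)=\mathbb E_x\int_0^{\tau_U}e^{-\lambda t}dt$ satisfies
$$\int_Uw\,u^q\,dx\le\int_Uw^{1-q}\,dx<\infty. \tag{10}$$
The right side is finite by (9), Assumption 2 and the choice of $q$.

To prove the first inequality, let $U_n=U\cap\{|x|<n\}$ and $\epsilon>0$. Consider the uniformly elliptic problem
$$(\lambda-\mathcal L-\epsilon\Delta)v=1\ \text{ in }U_n,\qquad v=0\ \text{ on }\partial U_n .$$
Its solution $v$ is nonnegative and smooth up to the boundary. Multiply the equation by $v^{q-1}$, integrate by parts, and discard the nonnegative term containing $\epsilon$. Since $\int V_i\partial_i(v^q)=\gamma_i\int v^q$, this gives
$$\int v^{q-1}\ge\Big(\lambda-\frac\omega q\Big)\int v^q+\frac{2\sigma^2(q-1)}{q^2}\,\mathcal E(v^{q/2})\ge\int w\,v^q .$$
The last step uses $2(q-1)\ge q$ and Lemma 2. Hölder's inequality bounds the left side by $(\int wv^q)^{1-1/q}(\int_Uw^{1-q})^{1/q}$. Hence $\int wv^q\le\int_Uw^{1-q}$.

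The function $v$ equals $\mathbb E_x\int_0^{\theta}e^{-\lambda t}dt$, where $\theta$ is the exit time from $U_n$ of (1) perturbed by an independent additive noise of size $\sqrt{2\epsilon}$. Cut off the coefficients outside a neighborhood of $\overline{U_n}$. As $\epsilon\to0$, the perturbed paths then converge locally uniformly in probability to the unperturbed ones. Exit times from open sets are lower semicontinuous under this convergence. Fatou's lemma as $\epsilon\to0$, followed by monotone convergence as $n\to\infty$, proves (10).

**Positive probability.** Take $U=\mathbb R^d$ and $\lambda$ large, so that (9) holds. Then $u\in L^q$. Since $u(x)\ge te^{-\lambda t}\,\mathbb P_x(\tau>t)$, part (i) follows.

Each component of $\mathcal O$ has infinite volume, so it contains a point where $P_{t/2}1<1$. By Lemma 1(ii), this inequality holds on an open set, which is reached at time $t/2$ with positive probability from anywhere in the component. Hence $P_t1<1$ throughout $\mathcal O$. A stationary measure satisfies $\int P_t1\,d\mu=1$, so it gives no mass to $\mathcal O$. This proves (ii).

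**Surviving paths.** Take $\lambda=0$ and $U=\{|x|>R\}$, with $R$ so large that (9) holds. Then (10) gives $\mathbb E_x\tau_U<\infty$ for almost every $x\in U$. Start from $x\in\mathcal O$, and apply absolute continuity and the Markov property at integer times. It follows that a path which does not explode visits $\{|x|\le R\}$ at arbitrarily late times.

Let $h(x)=\mathbb P_x(\tau<\infty)$. This function is positive on $\mathcal O$. It is also continuous there, because $1-h=P_1(1-h)$. Lévy's zero-one law gives
$$h(X_t)\to0\quad\text{almost surely on }\{\tau=\infty\}. \tag{11}$$
So a surviving path eventually avoids each compact subset of $\mathcal O$.

If $\mathcal T$ is compact, choose a sphere of radius greater than $R$ that encloses it. The path eventually avoids this sphere and keeps returning to $\{|x|\le R\}$, so it is bounded. It therefore approaches $\mathcal T$. This proves (iii).

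Finally, if $\inf\Gamma$ exceeds a constant determined by $C_0,\sigma$ and $\omega$, then (9) holds with $\lambda=0$ and $U=\mathbb R^d$. Thus $h=1$ almost everywhere. Absolute continuity extends this to every point of $\mathcal O$, which proves (iv). ∎

## 4 Examples

The three test systems of [2] are the following.

1. **Lorenz 63.** With parameters $s,\rho,\beta>0$,
$$V=\big(s(x_2-x_1),\ x_1(\rho-x_3)-x_2,\ x_1x_2-\beta x_3\big).$$
Put $\rho_H=s(s+\beta+3)/(s-\beta-1)$ if $s>\beta+1$, and $\rho_H=\infty$ otherwise.
2. **Lorenz 96.** With $d\ge4$, $F\neq0$ and indices modulo $d$,
$$V_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+F .$$
3. **Hopf oscillator.** With $p>0$,
$$V=(-x_2,x_1)+(p-|x|^2)\,x .$$

**Theorem 3 (The test systems).**

*(a) For Lorenz 63, $\mathcal T$ consists of the $x_3$-axis and the equilibria. For Lorenz 96, $\mathcal T$ is the compact set of equilibria. Both systems satisfy Assumptions 1 and 2. For every $\sigma>0$, their stationary measures are exactly the probability measures carried by the equilibria.*

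*(b) Fix $\sigma>0$. Explosion is almost sure from every $x\in\mathcal O$ for Lorenz 63 with $\rho\ge\rho_0(s,\beta,\sigma)$, and for Lorenz 96 with $|F|\ge F_0(d,\sigma)$.*

*(c) For Lorenz 63 with $\rho\notin\{1,\rho_H\}$, there is $\sigma_0>0$ such that for all $0<\sigma<\sigma_0$ and $x\in\mathcal O$,*
$$\mathbb P_x(\tau<\infty)=1\ \text{ if }\rho>\rho_H,\qquad 0<\mathbb P_x(\tau<\infty)<1\ \text{ if }\rho<\rho_H .$$

*(d) The Hopf oscillator never explodes. If $p\sigma^2<2$, it has a unique stationary measure on $\mathbb R^2\setminus\{0\}$, which is absolutely continuous and has full support.*

Table 1 lists the conclusions at the parameters used in [2]. For the classical Lorenz 63 values we have $\rho_H=470/19<28$, so part (c) gives almost sure explosion under weak noise.

| System | Parameters | Explosion from $\mathcal O$ | Stationary measure off the equilibria |
|---|---|---|---|
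| Hopf | $p=1$ | never | exists, unique |
| Lorenz 63 | $s=10,\ \rho=28,\ \beta=8/3$ | positive probability before any $t>0$ | none |
| Lorenz 96 | $F=8$, $d=5$ or $10$ | positive probability before any $t>0$ | none |

*Table 1. The test systems for $\sigma\in\{0.1,0.2,0.5\}$.*

The rest of this section proves Theorem 3.

**Lorenz 63.** The loops $2\leftrightarrow3$ and $1\leftrightarrow2$ in (5) give $|x_1|\le\Gamma$ and $s|\rho-x_3|\le\Gamma^2$. From (4),
$$s|V_2|\le\Gamma|V_1|,\qquad|V_1V_3|\le\Gamma^2|V_2|,\qquad|V_1V_2|\le\Gamma^2|V_3| .$$
The last two inequalities give $|V_1|\le\Gamma^2$, and the first two give $s|V_3|\le\Gamma^3$. Since $x_2=x_1+V_1/s$ and $\beta x_3=x_1x_2-V_3$, we obtain
$$|x|+\rho\le C(s,\beta)\,\Gamma^3 .$$
This verifies Assumption 2. Together with Theorem 1(iv), it also proves (b) for this system.

Consider a trap with index set $I$. If $1\in I$, then $V_1\equiv0$ forces $2\in I$. Either the trap is an equilibrium, or $x_3$ is free and $V_2\equiv0$ forces $c_1=c_2=0$. Suppose instead that $1\notin I$. Then $2\in I$ forces $3\in I$ and $c_3=\rho$, while $3\in I$ forces $2\in I$ and $c_2=c_3=0$. These requirements are incompatible, so $\mathcal T$ is as stated.

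On the axis,
$$X_3(t)=X_3(0)\exp\big(-(\beta+\sigma^2\beta^2/2)t-\sigma\beta W_3(t)\big)\to0 .$$
Theorem 1(ii) now identifies the stationary measures.

**Lorenz 96.** Implied constants here depend only on $d$. By (4),
$$|V_{i+1}V_{i-1}|\le\Gamma^2|V_i|,\qquad |V_{i-1}V_i|\le\Gamma^2|V_{i+1}| .$$
Multiplying these gives $|V_{i-1}|\le\Gamma^2$ for every $i$. The loops $i+1\leftrightarrow i+2$ and $i+2\to i+1\to i\to i+2$ give
$$|x_i(x_{i+3}-x_i)|\le\Gamma^2,\qquad|x_{i-1}x_ix_{i+1}|\le\Gamma^3 . \tag{12}$$
Since $\sum_ix_i(x_{i+3}-x_i)=-\frac12\sum_i(x_{i+3}-x_i)^2$, we get $x_{i+3}-x_i=O(\Gamma)$.

Fix $k$ and let $A=\{k,k+3,k+6,\dots\}$ modulo $d$. We have $\sum_{i\in A}(x_{i+1}-x_{i-2})=0$, and therefore
$$\sum_{i\in A}(F-x_i)=\sum_{i\in A}V_i-\sum_{i\in A}(x_{i+1}-x_{i-2})(x_{i-1}-x_{k-1})=O(\Gamma^2).$$
Hence $|x_k-F|\le C\Gamma^2$ for every $k$. If $|F|>2C\Gamma^2$, then all $|x_k|\ge|F|/2$, and (12) gives $|F|\le2\Gamma$. In either case,
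$$|x|+|F|\le C(d)\,\Gamma^2 .$$
This proves Assumption 2 and (b).

A trap that is not a point has an index $j\notin I$ with $j+1\in I$. The identity
$$V_{j+1}=(x_{j+2}-x_{j-1})x_j-x_{j+1}+F\equiv0$$
forces $j+2\in I$ and $c_{j+1}=F$. But then $\partial_jV_{j+2}=-F\ne0$ on the trap, a contradiction. So all traps are equilibria. These lie on the sphere $|x|^2=F\sum_ix_i$, because $x\cdot V=F\sum_ix_i-|x|^2$. Parts (a) and (b) are now proved.

**Weak noise.** For (c), we must show that unstable equilibria do not capture paths.

**Lemma 3.** *Let $J$ be an invertible real matrix, and let $\pi$ be its spectral projection for the eigenvalues with positive real part. Assume $\pi e_i\ne0$ for every $i$. For every sufficiently small $\sigma>0$ there is $C_\sigma$ with the following property. If*
$$dY_i=(JY+r)_i\,(dt+\sigma\,dW_i),\qquad Y_0\neq0,$$
*with $r$ progressively measurable and $|r|\le\sigma^2|Y|$, then $\sup_t|Y_t|=\infty$ almost surely, and*
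$$\mathbb E\int_0^\infty|Y_t|^4\,\mathbf 1_{\{|Y_t|\le\epsilon\}}\,dt\le C_\sigma\epsilon^4\qquad\text{for all }\epsilon>0. \tag{13}$$

*Proof.* Put $\Xi=\pi Y+\sigma(1-\pi)Y$, and normalize so that $|\Xi_0|=1$. Then $\sigma Y=\sigma\pi\Xi+(1-\pi)\Xi$. So, up to drift and diffusion coefficients bounded by $C\sigma|\Xi|$, the process $\Xi$ solves
$$d\Xi^0=J\Xi^0dt+\sum_i\big(J(1-\pi)\Xi^0\big)_i\,\pi e_i\,dW_i,\qquad\Xi^0_0=\Xi_0 .$$
In both equations the coefficients are bounded by a constant times the norm of the solution, uniformly in $\sigma\le1$. Hence all positive and negative moments of $|\Xi_t|$ and $|\Xi^0_t|$ are uniformly bounded on bounded time intervals. Gronwall's inequality gives $\mathbb E|\Xi_T-\Xi^0_T|^2\le C_T\sigma^2$.

The limiting equation can be solved explicitly. We have $\pi\Xi^0_T=e^{TJ}\xi_T$, where
$$\xi_T=\pi\Xi_0+\sum_i\int_0^T\big(Je^{tJ}(1-\pi)\Xi_0\big)_i\,e^{-tJ}\pi e_i\,dW_i$$
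is Gaussian. The hypotheses on $J$ make $\mathbb E|\xi_1|^2$ a positive definite quadratic form in $\Xi_0$. Thus $\mathbb E|\xi_T|^2\ge c$ for all $T\ge1$.

A nonzero real Gaussian variable $\zeta$, centered or not, satisfies $\mathbb E|\zeta|^{-1/2}\le C(\mathbb E\zeta^2)^{-1/4}$. Apply this to the coordinate of $\xi_T$ with the largest second moment. Since $e^{TJ}$ expands the range of $\pi$, we obtain $\mathbb E|\Xi^0_T|^{-1/2}\le Ce^{-cT}$. Fix $T$ so that this is at most $1/4$.

For $a,b>0$ we have $|a^{-1/2}-b^{-1/2}|\le|a-b|(a^{-3/2}+b^{-3/2})$. The Cauchy–Schwarz inequality therefore gives $\mathbb E|\Xi_T|^{-1/2}\le1/2$ for small $\sigma$, uniformly in $\Xi_0$ and $r$. Iterating this estimate conditionally from any finite stopping time $\theta$, we get
$$\mathbb E\big[|Y_{\theta+t}|^{-1/2}\,\big|\,\mathcal F_\theta\big]\le C_\sigma e^{-ct}|Y_\theta|^{-1/2}.$$
The case $\theta=0$ shows that $Y$ is unbounded. Next let $\theta$ be the first time that $|Y|\ge\epsilon/2$. Markov's inequality bounds the expected time spent in $\{\epsilon/2<|Y|\le\epsilon\}$ by a constant independent of $\epsilon$. Summing over dyadic shells gives (13). ∎

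For $\rho>1$, Lorenz 63 has two nonzero equilibria $C_\pm$. Their characteristic polynomial is
$$z^3+(s+\beta+1)z^2+\beta(s+\rho)z+2s\beta(\rho-1).$$
By the Routh–Hurwitz criterion, they are linearly stable for $\rho<\rho_H$. For $\rho>\rho_H$ they have one negative eigenvalue and two eigenvalues with positive real part.

Suppose $\rho>\rho_H$ and $\sigma$ is small. We show that every point of $\mathbb R^3$ has a neighborhood $N$ with $\inf_{N\cap\mathcal O}h>0$. By compactness, $h$ is then bounded below on $\mathcal O\cap\{|x|\le R\}$. In view of (11) and Theorem 1(iii), this forces $\tau<\infty$ almost surely. Points of $\mathcal O$ are covered by the continuity of $h$, so three cases remain.

*The points $C_\pm$.* Here $\ker\pi$ is an eigenline of the Jacobian. Every column of the Jacobian has a nonzero off-diagonal entry, so no $e_i$ lies in $\ker\pi$. Lemma 3 applies to $Y=X-C_\pm$ in a small ball, if we continue $Y$ with $r=0$ after its exit. Paths started in the punctured ball therefore reach the boundary sphere almost surely. That sphere is a compact subset of $\mathcal O$, so $h$ is bounded below.

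*The origin.* Take
$$Y=(X_1,X_2),\qquad J=\begin{pmatrix}-s&s\\ \rho&-1\end{pmatrix},\qquad r=(0,-X_1X_3).$$
The matrix $J$ is a saddle, and neither coordinate axis is an eigenline. So Lemma 3 applies until the exit from the cylinder $\{|Y|<\epsilon,\ |x_3|<\sigma^2\}$, and this exit occurs almost surely.

If $2\sigma^2\beta\le1$, then
$$\mathcal Lx_3^2=2x_3V_3+\sigma^2V_3^2\le(\beta^{-1}+2\sigma^2)\,x_1^2x_2^2 .$$
Start at a point of $\mathcal O$ in $N_0=\{|Y|<\epsilon,\ |x_3|<\sigma^2/2\}$. By Dynkin's formula and (13), the probability of leaving through $|x_3|=\sigma^2$ is at most $1/4+C'_\sigma\epsilon^4$. For small $\epsilon$, the path thus reaches the lateral surface with probability at least $1/2$. That surface is a compact subset of $\mathcal O$, so $h$ is bounded below on $N_0\cap\mathcal O$.

*Other points of the axis.* The solution from such a point tends to $0$, so it lies in $N_0$ at some fixed time with positive probability. By continuous dependence on the initial state, this probability is bounded below for nearby starting points. Those that start in $\mathcal O$ remain in $\mathcal O$, and the previous case applies.

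Now suppose $\rho<\rho_H$ and $\rho\neq1$. There is a linearly stable equilibrium, namely the origin if $\rho<1$ and $C_+$ otherwise. A strict quadratic Lyapunov function $H$ for its linearization satisfies $\mathcal LH\le0$ nearby when $\sigma$ is small. By optional stopping, paths started close enough stay nearby forever with positive probability. Since $\mathcal O$ is connected and dense, Lemma 1(ii) gives $h<1$ on $\mathcal O$. This proves (c).

**Hopf oscillator.** Let $g(u)=(1+u^2)^{1/4}$ and $\Phi(x)=g(x_1)+g(x_2)$. Then $g'$ is bounded and
$$g''(u)=\tfrac14(2-u^2)(1+u^2)^{-7/4}.$$
For large $|x|$, the first-order part of $\mathcal L\Phi$ is $O(|x|^3)$. The term $V_i^2g''(x_i)$ is positive only if $x_i^2<2$, and it is then $O(|x|^4)$. For the coordinate of larger modulus, the same term is at most $-c|x|^{9/2}$. Hence $\mathcal L\Phi\le-c|x|^{9/2}$ outside a ball, which rules out explosion [3].

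A direct computation gives
$$\mathcal L\log|x|=\frac{x\cdot V}{|x|^2}+\frac{\sigma^2}{2}\,\frac{(x_1V_2+x_2V_1)^2-(x\cdot V)^2}{|x|^4}\ge(p-|x|^2)-\frac{\sigma^2}2(p-|x|^2)^2 .$$
The only trap is the origin, and $\Psi=\Phi-\log|x|$ tends to infinity at both ends of $\mathcal O=\mathbb R^2\setminus\{0\}$. Also $\mathcal L\Phi(0)=0$. So if $p\sigma^2<2$, then $\mathcal L\Psi\le-c<0$ outside a compact subset of $\mathcal O$.

By Lemma 1 the process on $\mathcal O$ is strong Feller and irreducible. For such a process, this Foster–Lyapunov inequality yields a unique stationary measure [3, 17]. Lemma 1(ii) gives its absolute continuity and full support. This completes the proof of Theorem 3. ∎

The Hopf field satisfies Assumption 2, because $\Gamma\ge|\partial_1V_1|$. So Theorem 1 fails without the requirement that $B_i$ be independent of $x_i$.

## 5 Network structure

We now prove Theorem 2. For part (i), order the strongly connected components so that all edges between them point forward. Each block of coordinates then solves an affine SDE whose coefficients are polynomials in the earlier blocks. By induction these coefficients are continuous adapted processes on $[0,\infty)$, so no block explodes.

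Parts (ii) and (iii) rest on the following lemma.

**Lemma 4.** *Suppose there is a nonlinear component $S$ that can be reached from every vertex. Then Assumption 2 holds for generic $(\gamma,F)$.*

We use four facts about semialgebraic sets [18].

- Sets defined by first-order formulas over the ordered field $\mathbb R$ are semialgebraic.
- A semialgebraic null set lies in a proper algebraic set.
- An unbounded semialgebraic set contains a curve $x(t)$ that tends to infinity as $t\to\infty$ and whose coordinates are Puiseux series in $1/t$.
- A semialgebraic function of $t$ that tends to infinity eventually exceeds a positive power of $t$.

*Proof of Lemma 4.* Apply the last fact to $t\mapsto\inf_{|x|\ge t}\Gamma(x)$. It shows that we need only prove $\Gamma(x)\to\infty$ as $|x|\to\infty$. The parameters for which this fails form a semialgebraic set.

Let $k$ be the countable field generated by the coefficients of $B$. Almost every $(\gamma,F)$ has coordinates that are algebraically independent over $k$. It therefore suffices to treat such parameters. Suppose, for a contradiction, that $\Gamma$ is bounded along a Puiseux curve $x=x(t)$ that tends to infinity and on which $V_1\cdots V_d\neq0$.

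**Recentering.** Let $\deg$ denote the leading exponent of a Puiseux series, with $\deg0=-\infty$. Define
$$a_i=\deg V_i(x),\qquad b_i=\max(0,\,a_i,\,\deg x_i),\qquad I=\{i:a_i<b_i\}.$$
Then $b\ge0$ and $b\neq0$. Let $x'$ agree with $x$ in the coordinates belonging to $I$ and vanish in the others. Then $\deg(x'_i-x_i)\le a_i$ for every $i$.

By (4), we have $\deg\partial^\alpha V_j(x)+\alpha\cdot a\le a_j$ for all $j$ and $\alpha$. Taylor's formula transfers these inequalities from $x$ to $x'$. Since $B_j=V_j+\gamma_jx_j-F_j$, we conclude that
$$\deg V_j(x')\le a_j,\qquad\deg\partial^\alpha B_j(x')+\alpha\cdot a\le b_j . \tag{14}$$

**Counting independent quantities.** The next step is a special case of Abhyankar's inequality for valuations [19], which we prove directly. For $j\in I$ we have $b_j=\max(0,\deg x_j)$. Let $I_0=\{j\in I:b_j=0\}$, and define the fields
$$k'=k(\gamma_j:j\in I_0),\qquad K=k'(x_j:j\in I).$$
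By (14), the following elements of $K$ have the indicated limits as $t\to\infty$:
$$y_j=\gamma_jx_j-B_j(x')\to F_j\quad(j\in I_0),\qquad y_j=\frac{B_j(x')}{x_j}\to\gamma_j\quad(j\in I\setminus I_0).$$
These $|I|$ limits are algebraically independent over $k'$. So every nonzero polynomial in the $y_j$ over $k'$ has a finite nonzero limit. Consequently the $y_j$ are algebraically independent over $k'$, and every nonzero element of $k'(y)$ has degree zero.

The field $K$ has $|I|$ generators over $k'$. Hence these generators are algebraically independent, and $K$ is algebraic over $k'(y)$. A nonzero element of nonzero degree cannot be algebraic over $k'(y)$, because the nonzero terms of its equation would have distinct degrees. We conclude that
$$\text{every nonzero polynomial over }k\text{ in }(x_j)_{j\in I}\text{ has degree }0\text{ along the curve}. \tag{15}$$
In particular, $b_j=0$ for $j\in I$.

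**Following the edges.** Let $\alpha$ be the exponent of any monomial of $B_j$. Let $\alpha'$ be obtained from $\alpha$ by setting its entries in $I$ to zero. Then $\partial^{\alpha'}B_j(x')$ is a nonzero polynomial over $k$ in $(x_i)_{i\in I}$. By (14) and (15),
$$b_j\ge\alpha'\cdot a=\alpha\cdot b . \tag{16}$$
Since $b\ge0$, it follows that $b$ does not decrease along edges. Some $b_i$ is positive and every vertex leads to $S$. So $b$ takes a constant positive value $b_S$ on $S$.

Since $S$ is nonlinear, we can apply (16) with $j\in S$ and a monomial of degree at least two in the variables of $S$. This gives $b_S\ge2b_S$, a contradiction. ∎

**Proof of Theorem 2(ii).** Let $A$ be the set of vertices from which a given nonlinear component can be reached. The coordinates in $A$ solve a closed system of the form (1). For generic parameters, Lemma 4 and Theorem 1 apply to it.

The preimage of a trap of this subsystem is a trap of the full system. So a point of $\mathcal O$ projects to a point outside the traps of the subsystem. Finally, the full system explodes no later than the subsystem. ∎

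**Proof of Theorem 2(iii).** By Lemma 4 and Theorem 1, it suffices to show that $\mathcal T$ is finite for generic parameters. Indeed, a continuous path approaching a finite set converges to one of its points. Finiteness of $\mathcal T$ is a semialgebraic condition, so we may again take $(\gamma,F)$ algebraically independent over $k$.

Take a trap $\{x_i=c_i,\ i\in I\}$, and extend $c$ by zero outside $I$. Then $F_j=\gamma_jc_j-B_j(c)$ for $j\in I$. Hence the numbers $(c_j)_{j\in I}$ are algebraically independent over $k(\gamma)$.

If $I$ were a proper subset, there would be an edge $i\to j$ with $i\notin I$ and $j\in I$. The nonzero polynomial $\partial_iB_j$ would vanish on the trap, giving a nontrivial relation among the $c_j$. So every trap is an equilibrium $c$.

The determinant of the Jacobian of $V$ is a nonzero polynomial over $k(\gamma)$, since its coefficient of $\gamma_1\cdots\gamma_d$ is $(-1)^d$. By independence, it does not vanish at $c$. The equilibria are thus isolated points of an algebraic set, and so are finite in number. ∎

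## 6 Conclusions

Noise proportional to the drift is a small perturbation on bounded time intervals, but it can destroy all long-term statistics. In a generic strongly connected nonlinear network of the form (2), the only possible outcomes are explosion and convergence to an equilibrium.

**Drift estimation.** For the two Lorenz systems, no path of (1) equidistributes with respect to a stationary measure spread over the attractor. Moreover, the mean increment $\mathbb E[X_t-x]$ used in [2] is undefined for every $t>0$ and $x\in\mathcal O$.

This does not conflict with the accuracy of the reported reconstructions, which use finitely many steps of a numerical scheme. The underlying identity also survives in a local form. Let $\chi:\mathbb R^d\to\mathbb R^d$ be smooth, compactly supported, and equal to the identity near $0$. Dynkin's formula gives
$$V(x)=\lim_{t\to0^+}t^{-1}\,\mathbb E_x[\chi(X_t-x);\,t<\tau].$$

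**Choice of calculus.** Under Assumption 1, the Stratonovich version of (1) has Itô drift $(1-\sigma^2\gamma_i/2)V_i$. It is obtained from (1) by adding a constant drift to each $W_i$. By the Cameron–Martin theorem, it has a positive probability of exploding before time $t$ exactly when (1) does.

**Open cases.** We have not computed the threshold $\sigma_0$ in Theorem 3(c) or the thresholds in Theorem 3(b). At the specific parameters of Table 1, we therefore prove explosion with positive probability and the absence of nontrivial stationary measures, but not that explosion is almost sure. We also do not know whether the exceptional parameter set in Theorem 2(ii) can be removed.

## References

[1] R. Buizza, M. Miller and T. N. Palmer. Stochastic representation of model uncertainties in the ECMWF ensemble prediction system. *Q. J. R. Meteorol. Soc.* 125:2887–2908, 1999.

[2] S. Das. A probabilistic approach to drift estimation from stochastic data. arXiv:2404.10698.

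[3] R. Khasminskii. *Stochastic Stability of Differential Equations*. 2nd ed., Springer, 2012.

[4] P.-L. Chow and R. Khasminskii. Almost sure explosion of solutions to stochastic differential equations. *Stochastic Process. Appl.* 124:639–645, 2014.

[5] E. Bayraktar and H. Xing. Necessary and sufficient conditions for the martingale property of stochastic exponentials driven by multi-dimensional diffusions. arXiv:2611.07083.

[6] M. Scheutzow. Stabilization and destabilization by noise in the plane. *Stochastic Anal. Appl.* 11:97–113, 1993.

[7] D. Chemnitz, M. Engel and M. Scheutzow. Stochastic flows with strong shear, Part I: strong completeness and set attractors. arXiv:2610.06321.

[8] X. Mao, G. Marion and E. Renshaw. Environmental Brownian noise suppresses explosions in population dynamics. *Stochastic Process. Appl.* 97:95–110, 2002.

[9] J. Földes, N. E. Glatt-Holtz and D. P. Herzog. Sensitivity of steady states in a degenerately-damped stochastic Lorenz system. arXiv:2009.08429.

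[10] J. Bedrossian and K. Liss. Stationary measures for stochastic differential equations with degenerate damping. arXiv:2206.02240.

[11] M. Hutzenthaler and A. Jentzen. Numerical approximations of stochastic differential equations with non-globally Lipschitz continuous coefficients. arXiv:1203.5809.

[12] T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* 18:398–404, 1966.

[13] K. Ichihara and H. Kunita. A classification of the second order degenerate elliptic operators and its probabilistic characterization. *Z. Wahrsch. Verw. Gebiete* 30:235–254, 1974.

[14] D. W. Stroock and S. R. S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. *Proc. Sixth Berkeley Symp.*, vol. III, 333–359, 1972.

[15] M. van den Berg and T. Carroll. Hardy inequality and $L^p$ estimates for the torsion function. *Bull. London Math. Soc.* 41:980–986, 2009.

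[16] D. Ganguly, Y. Pinchover and P. Roychowdhury. Stochastic completeness and $L^1$-Liouville property for second-order elliptic operators. arXiv:2203.06493.

[17] S. P. Meyn and R. L. Tweedie. Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes. *Adv. Appl. Probab.* 25:518–548, 1993.

[18] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[19] S. Abhyankar. On the valuations centered in a local domain. *Amer. J. Math.* 78:321–348, 1956.
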